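# The Value of the Inner Control in UAV Circumnavigation Using Noisy Range-based Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a constant-speed UAV holds its orbit under the tangent-aiming control of Hashemi, Cao, Casbeer and Yin, and how much is gained by steering inside the aiming circle. We assume a stationary target, no wind, continuous time, exact range, and white noise of small amplitude $\sigma$ on the range rate. The stationary distribution of range and bearing is identified with an error bound that is uniform over all admissible gains $k$. The mean-square radial error has a floor of order $\sigma^{8/3}$, with an explicit constant, and all gains $k\gg\sigma^{-2/3}$ approach it. Without the inner control the error is of order $\sigma^2/k+\min\{1,k^2\sigma^4\}$. As $\sigma\to0$, the ratio of the two optimized errors tends to a universal constant greater than one, numerically about $2.1$.

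## I. Introduction

An unmanned aerial vehicle (UAV) that has lost GPS can still orbit a target if it measures the range and the range rate. This task is known as *circumnavigation*. The range rate is usually the noisier signal, so a designer needs to know how much radial error this noise leaves in steady state, and which gain makes that error smallest.

In [2], Cao et al. steered the UAV toward the tangent point of an aiming circle, applied no control inside the circle, and proved global convergence for exact measurements. In [3], the range rate was replaced by a sliding-mode estimate. Zero control inside the circle is also used in [4], where a barrier function keeps the UAV away from a hostile target. In [5], a PD-like law was given, with deterministic error bounds for a moving target.

In [1] (see also [6]), Hashemi et al. added white noise to the range rate. They saw that noise pushes the UAV into the aiming circle, which it then crosses along a chord, and they introduced an *inner control* to prevent this. Their analysis concerns recurrence. The steady-state error and the benefit of the inner control were examined by simulation, and we know of no formula for either.

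In this paper, we ask what the inner control is worth when each law is given its best gain. Linearization cannot answer this. The control has a square-root singularity on the aiming circle, and the best gains are those for which the fluctuations reach that circle. We show that, for small noise, range and bearing are nearly independent and have explicit distributions, uniformly in the gain. Both optimized errors turn out to be of order $\sigma^{8/3}$, so the inner control improves the best accuracy only by a constant factor. It also makes that accuracy available at every sufficiently large gain.

The main tool is an exact bound on the Fisher information of the bearing. Its proof adapts the mollification argument of Bogachev and Röckner [7]. A related bound for nonequilibrium Langevin dynamics appears in [8]. We combine it with the classical solution for diffusion in a tilted periodic potential [9] and with Stein's method, which was applied to kinetic equations in the small-mass limit in [10]. A Bessel ratio like the one in our speed formula occurs in a different pursuit model in [11].

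The remaining sections proceed as follows. Section II states the problem and Section III describes the two control laws. Section IV gives the results and their proofs. Section V draws the consequences for gain selection, and Section VI concludes.

## II. Problem Formulation

A UAV with speed $V$ and turn rate $u$ has range $r$ and bearing $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, where
$$\dot r=-V\cos\theta,\qquad \dot\theta=\frac{V\sin\theta}{r}+u. \tag{1}$$
Given a desired radius $r_a$ and a gain $k>1/r_a$, the aiming radius is $r_s=\sqrt{r_a^2-k^{-2}}$. The control of [1] is
$$u=-k[\dot r+Vf(r)],\qquad f(r)=\begin{cases}\sqrt{1-r_s^2/r^2},&r\ge r_s,\\ -\sqrt{1-r^2/r_s^2},&r<r_s.\end{cases} \tag{2}$$
The controller receives $\dot r+\sigma\dot\xi$ in place of $\dot r$, where $\xi$ is a standard Brownian motion.

The *full control* uses (2) everywhere. The *outer control* uses (2) for $r\ge r_s$ and sets $u=0$ otherwise. Let $\mathrm{err}(k)$ and $\mathrm{err}_o(k)$ be their long-run time averages of $(r-r_a)^2$, from any initial state with $r>r_s$. The goal is to find these two functions and compare their infima.

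Put $\eta=\sigma^2/(2Vr_a)$ and choose units with $r_a=V=1$, so that $k>1$. Define
$$D=k^2\eta,\quad a=\frac1{k\eta},\quad \alpha=\frac a{1+a},\quad \kappa=k\eta^{1/3},\quad \ell=\max\{(\eta/k)^{1/2},\eta^{2/3}\}. \tag{3}$$
We abbreviate
$$c=\cos\theta,\quad S=\sin\theta,\quad y=r-1,\quad z=r-r_s,\quad v=\tfrac12(r^2-1).$$
The aiming circle is at $v=v_s:=-1/(2k^2)$.

Unless stated otherwise, the positive constants $C,\delta$ and those implicit in $\lesssim$, $\asymp$, $O(\cdot)$ are independent of $k$ and $\eta$. They may depend on exponents such as $m,n$, and $\eta$ is taken small in terms of these exponents.

## III. The Control Algorithms

### A. Outer Control

A UAV that enters the aiming circle with bearing $\theta$ flies a chord of length $2r_sc$ and leaves with bearing $\pi-\theta$. Deleting the time spent on chords gives the *exterior process*. It lives on $r\ge r_s$ and is reflected by $\theta\mapsto\pi-\theta$.

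The reflection can be unfolded. For $x\in\mathbb R$, set $r=r_s+|x|$, with $\theta=\tilde\theta$ when $x>0$ and $\theta=\pi-\tilde\theta$ when $x<0$. Then
$$\dot x=-\cos\tilde\theta,\qquad d\tilde\theta=\big[k\cos\tilde\theta+\operatorname{sgn}(x)(S/r-kf)\big]dt+\sqrt{2D}\,d\xi. \tag{4}$$

### B. Inner Control

The inner control continues the restoring force through the aiming circle. That force and its local model are
$$F(r)=f(r)-\frac1{kr},\qquad w(v)=\operatorname{sgn}(v-v_s)\sqrt{2|v-v_s|}-\frac1k .$$
The function $w$ is increasing and vanishes at $0$. Direct calculation gives
$$|w|\asymp\min\{k|v|,|v|^{1/2}\},\qquad rF=w\ \ (r\ge r_s),\qquad r\le \frac{rF}{w}\le1\ \ (r<r_s). \tag{5}$$

Let $\nu$ be the probability measure on $\mathbb R$ with density proportional to $\exp(-\eta^{-1}\int_0^vw)$. Let $\nu_o$ be $\nu$ conditioned on $v\ge v_s$. By (3) and (5),
$$\min\{|v/\ell|,|v/\ell|^{1/2}\}\lesssim \ell|w|/\eta\lesssim1+|v|/\ell. \tag{6}$$
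Under either measure, therefore, $v/\ell$ has bounded moments and the mean of $v^2$ is $\asymp\ell^2$.

In the variable $t=(v-v_s)/\eta^{2/3}$, the density of $\nu$ is proportional to the first of
$$\exp\Big(\frac t\kappa-\frac{2\sqrt2}3|t|^{3/2}\Big),\qquad \exp\Big(\frac t\kappa-\frac{2\sqrt2}3t_+^{3/2}\Big). \tag{7}$$
Normalize both as densities on $\mathbb R$. Let $M(\kappa)$ and $M_o(\kappa)$ be their respective second moments about $t_\kappa=1/(2\kappa^2)$. Then $\int v^2d\nu=\eta^{4/3}M(\kappa)$, and
$$M_\infty:=\lim_{\kappa\to\infty}M(\kappa)=\frac{(9/8)^{2/3}}{\Gamma(2/3)}.$$

## IV. Measurement Error Analysis

### A. SDE Formulation

The noisy closed loop has generator
$$\mathcal L=-c\,\partial_r+\big(S/r+kc-kf\big)\partial_\theta+D\,\partial_\theta^2 .$$
Lemma IV.5 provides stationary distributions $\mu$ for the full control and $\mu_o$ for the exterior process. The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|$ (the $L^2$ norm) refer to either one. Arguments apply to both unless we say otherwise.

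Let $W$ be $C^1$ in $r$ and $C^2$ in $\theta$, with $W$, $\partial_\theta W$ and $\mathcal LW$ polynomially bounded. Itô's formula gives $\mathbb E\mathcal LW=0$ for the full control. For the exterior process it gives
$$\mathbb E\mathcal LW=\int\big[W(r_s,\theta)-W(r_s,\pi-\theta)\big]\,\mathcal F(d\theta), \tag{8}$$
where $\mathcal F$, supported on $c>0$, counts entries per unit of exterior time. The integrand will always be nonnegative, so $\mathbb E\mathcal LW\ge0$ in both cases. Taking $W=W(r)$ shows that $\mathbb E[g(r)c]=0$ for continuous, polynomially bounded $g$.

### B. A Stationary Distribution Result

Let $\pi_a$ be the von Mises distribution, with density $e^{aS}/(2\pi I_0(a))$, where $I_n$ denotes the modified Bessel functions. Write $\langle\cdot\rangle$ for the $\pi_a$-average in $\theta$, and set
$$\zeta=1+a(1-S),\qquad \Xi=(1+|v|/\ell)\,\zeta .$$

**Theorem IV.1:** For each integer $m\ge0$ there are $C_m,\eta_m>0$ with the following property. If $\eta\le\eta_m$, $k>1$, and $\Phi(v,\theta)$ is measurable with $|\Phi|\le\Xi^m$, then
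$$\Big|\int\Phi\,d\mu-\int\Phi\,d(\nu\otimes\pi_a)\Big|\le C_m\ell .$$
The same holds with $\mu_o,\nu_o$ in place of $\mu,\nu$.

Since $\ell\le\eta^{1/2}$, the approximation is uniform over all gains.

**Corollary IV.2 (Noise Floor):** Under the full control, for small $\eta$ and all $k>1$,
$$\mathrm{err}(k)=\eta^{4/3}M(\kappa)(1+O(\ell)),$$
$$\mathbb E\dot r^2=\frac{I_1(a)}{aI_0(a)}(1+O(\ell)),\qquad \mathbb E\sin\theta=\frac{I_1(a)}{I_0(a)}(1+O(\ell)).$$
Moreover, $M(\kappa)>M_\infty$ for every $\kappa>0$, and $\kappa M(\kappa)\to1$ as $\kappa\to0$. Hence
$$\inf_{k>1}\mathrm{err}(k)=M_\infty\eta^{4/3}\big(1+O(\eta^{1/2})\big).$$
As $\eta\to0$, a choice of gains attains this infimum asymptotically if and only if $\kappa\to\infty$.

**Theorem IV.3 (Value of the Inner Control):** Under the outer control, for small $\eta$ and all $k>1$,
$$\mathrm{err}_o(k)\asymp\eta/k+\min\{1,k\eta\}^2. \tag{9}$$
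Uniformly for $\kappa$ in compact subsets of $(0,\infty)$,
$$\mathrm{err}_o(k)=\eta^{4/3}M_o(\kappa)\big(1+O(\eta^{2/3})\big). \tag{10}$$
Consequently,
$$\lim_{\eta\to0}\frac{\inf_k\mathrm{err}_o(k)}{\inf_k\mathrm{err}(k)}=R:=\frac{\min_\kappa M_o(\kappa)}{M_\infty},\qquad 1<R<\infty .$$

### C. Auxiliary Results

We first construct a periodic corrector. Treat $f\in[-1,1]$ as a parameter and define
$$\omega_f(\theta)=\frac1{Z_f}\int_0^{2\pi}e^{a[\sin(\theta+t)-\sin\theta-ft]}dt,\qquad Z_f=\int_0^{2\pi}I_0\big(2a\sin\tfrac t2\big)e^{-aft}dt,$$
$$h_f(\theta)=\int_{\pi/2}^\theta(1-\omega_f),\qquad \Lambda_f=1-\frac1{Z_f}\int_0^{2\pi}e^{-aft}dt .$$
The function $\omega_f$ has mean one on $\mathbb T$, so $h_f$ is periodic. Differentiation gives
$$\omega_f'+a(c-f)\omega_f=-af(1-\Lambda_f),\qquad h_f''+a(c-f)h_f'=a(c-f\Lambda_f). \tag{11}$$
For $W_G=G(r)+G'(r)h_{f(r)}(\theta)/k$, it follows that
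$$\mathcal LW_G=-G'f\Lambda_f+\frac1k\Big[-G''h_fc-G'f'(\partial_fh_f)c+\frac{G'Sh_f'}r\Big]. \tag{12}$$

**Lemma IV.4:** Let $\zeta_*=\zeta+a\mathbb I_{\{|f|>1/2\}}$. For all $a>0$ and $|f|\le1$,
$$\Lambda_f\asymp\alpha^2,\qquad |h_f'|\lesssim\alpha\zeta_*^2,\qquad (|h_f|+|\partial_fh_f|)\,|c|\lesssim\frac{\alpha\zeta_*^3}{1+a}. \tag{13}$$
For $a\le1$ we also have $h_f'=aS+O(a^2)$, $h_f=-ac+O(a^2)$ and $\partial_fh_f=O(a)$.

*Proof:* The number $(1-\Lambda_f)^{-1}$ is the average of $I_0(2a\sin\frac t2)$ under a probability density in $t$ that is bounded by $C(1+a)$. Since $1+u^2\le I_0(2u)\le e^{u^2}$, this average lies between $1+\delta\alpha^2$ and $e^{a^2}$. This proves the first bound.

The definition gives $|\omega_f'|\le2a\omega_f$ and $|\partial_f\omega_f|\le2\pi a\omega_f$. Hence $|1-\omega_f|\lesssim a$ and $|\partial_f\omega_f|\lesssim a(1+a)$. These bounds and (11) give the statements for $a\le1$.

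For $0\le f\le1/2$, integrating near $(\theta,t)=(-\pi/2,\pi)$ shows that $Z_f\gtrsim e^{a/3}$. So $\omega_f\lesssim e^{-a/6}$ wherever $1-S\le1/6$. The same holds for $-1/2\le f\le0$, because $\omega_{-f}(\theta)=\omega_f(\pi-\theta)$. In all remaining cases $\zeta_*\gtrsim1+a$. Thus $|h_f'|+|\partial_fh_f'|\lesssim\alpha\zeta_*^2$ everywhere.

Let $\vartheta\in[0,\pi]$ be the distance from $\theta$ to $\pi/2$. Integrate the last bound from $\pi/2$, and use $|c|\le\vartheta$ and $\vartheta^2\lesssim\zeta/(1+a)$. ∎

If $G'f\ge0$, then (12) and (13) give
$$\alpha^{-2}\mathcal LW_G\le-\delta G'f+C\zeta_*^3\Big[\eta\big(|G''|+|G'f'|\big)+\Big(\eta+\frac1k\Big)\frac{|G'|}r\Big]. \tag{14}$$
We will use this together with $|zf'|\le|f|\le1$, which follows from (2).

**Lemma IV.5:** For any $k>1$ and $\eta>0$, the full process and (4) each have a unique invariant probability measure. It is absolutely continuous and has all moments. Time averages of polynomially bounded functions converge to their stationary means almost surely, from every initial state with $r>r_s$.

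*Proof:* Both processes have the form
$$\dot x=\mathbf t(\psi),\qquad d\psi=b(x,\psi)\,dt+\sqrt{2D}\,d\xi\quad\text{on }\mathbb R^d\times\mathbb T, \tag{15}$$
with $b$ bounded and continuous off a null set. For the full control, use position and heading, so $d=2$. For (4), $d=1$.

Girsanov's theorem gives a unique weak solution, which is Feller. On bounded time intervals its law is equivalent to the law for $b=0$. The driftless process has smooth transition densities by Hörmander's theorem, and it reaches every open set by the support theorem [12]. Hence (15) is irreducible with respect to Lebesgue measure.

A $C^1$ path has a null image when $d=2$, and a null set of critical values when $d=1$. By translation invariance of the driftless process and absolute continuity, the full process almost surely misses the target, and (4) never meets $x=0$ tangentially.

For $G=(r-2)_+^n$ with $n\ge3$, (12) gives $\mathcal LW_G\le C-\delta r^{n-1}$, with constants that here depend on $k,\eta$. Existence and finite moments follow by the Krylov–Bogolyubov argument, and uniqueness follows from irreducibility. Birkhoff's theorem applies from Lebesgue-almost every state. It then applies from every initial state, since the law at time one is absolutely continuous. ∎

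Next consider the energy
$$H=r(1-S)+kU(r),\qquad U(r)=\int_1^r\rho F(\rho)\,d\rho .$$
It is a weighted variant of the Lyapunov function in [2]. It is unchanged by reflection and satisfies
$$a\,\mathcal LH=-kr(ac^2-S). \tag{16}$$

**Lemma IV.6 (Fisher Information):** For any $k>1$ and $\eta>0$, there is a square-integrable random variable $s$ such that
$$\mathbb E[\partial_\theta\varphi+ac\varphi]=-\mathbb E[s\varphi] \tag{17}$$
whenever $\varphi$ is Lipschitz in $\theta$ and $\varphi,\partial_\theta\varphi$ are polynomially bounded. It satisfies
$$\|s\|\le a\|yc\|. \tag{18}$$
For the exterior process we also have $D\|s\|\le\|(1-S)/r\|$.

*Proof:* Let $Z$ have the invariant law of (15). Put $Z_\epsilon=Z+(\epsilon N,0)$, where $N$ is independent of $Z$ and has density proportional to $e^{-\sqrt{1+|x|^2}}$. The density $p$ of $Z_\epsilon$ satisfies $|\nabla_xp|\le p/\epsilon$ and
$$\mathbf t\cdot\nabla_xp+\partial_\psi(b_\epsilon p)=D\,\partial_\psi^2p,\qquad b_\epsilon(Z_\epsilon)=\mathbb E[b(Z)\mid Z_\epsilon].$$
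Read as an equation in $\psi$, this bounds $p+|\partial_\psi p|$ by a multiple of $\int p\,d\psi$, which is bounded and integrable in $x$.

Multiply by $\log(1+p/\tau)$ and integrate. The transport term vanishes, leaving
$$D\int\frac{(\partial_\psi p)^2}{p+\tau}=\int\frac{b_\epsilon p\,\partial_\psi p}{p+\tau}.$$
Apply Cauchy–Schwarz and let $\tau\downarrow0$. For $\beta_\epsilon=(\partial_\psi p/p)(Z_\epsilon)$ we obtain
$$D\|\beta_\epsilon\|\le\sup|b|,\qquad D\,\mathbb E\beta_\epsilon^2=\mathbb E[b_\epsilon\beta_\epsilon].$$

Letting $\epsilon\to0$ gives $|\mathbb E\partial_\psi\varphi|\le D^{-1}\sup|b|\,\|\varphi\|$ for test functions. So there is $\beta\in L^2$ with $\mathbb E\partial_\psi\varphi=-\mathbb E[\beta\varphi]$. This formula extends to the stated class of $\varphi$ by mollification. It also shows that $\beta_\epsilon=\mathbb E[\beta\mid Z_\epsilon]$.

Conditional expectation given $Z_\epsilon$ converges strongly to the identity on square-integrable functions of $Z$, as one checks first on bounded continuous functions. Therefore
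$$D\,\mathbb E\beta^2=\mathbb E[b\beta]=-\mathbb E\partial_\psi b=k\,\mathbb ES .$$
For (4), the last step uses $\mathbb E[c/r]=0$. In that case replace $\beta$ by $\operatorname{sgn}(x)\beta$, so that it corresponds to $\partial_\theta$.

Set $s=\beta-ac$, which gives (17). Since $\mathbb E[\beta c]=\mathbb ES$, we have $\mathbb E[s\beta]=0$, and hence $\mathbb Es^2=-a\mathbb E[sc]$. By (16) and (17), $\mathbb E[src]=0$. Thus $\mathbb Es^2=a\mathbb E[syc]$, which proves (18).

For the exterior process, $\mathbb E\mathcal LS=0$ gives $D\,\mathbb E[sc]=\mathbb E[cS/r]$. Also, (17) gives $\mathbb E[s(1-S)/r]=a\mathbb E[cS/r]$. Hence $D\,\mathbb Es^2=-\mathbb E[s(1-S)/r]$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma IV.7:** Fix $Q\ge0$. Regard $\zeta=1+a(1-\cos\vartheta)$ as a function of $\vartheta\in[0,\pi]$, and let $\varrho(\vartheta)=\exp(a\cos\vartheta+Q\sqrt a\,\vartheta)$. Then
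$$\int_\vartheta^\pi\zeta^n\varrho\lesssim(1+a)^{-1/2}\zeta(\vartheta)^n\varrho(\vartheta).$$
In particular, the $\varrho$-average of $\zeta^n$ is $O(1)$, and so is $\langle\zeta^n\rangle$.

*Proof:* For $t\ge\vartheta$, put $\Delta=a(\cos\vartheta-\cos t)\ge2a(t-\vartheta)^2/\pi^2$. The integrand at $t$, divided by its value at $\vartheta$, is at most $(1+\Delta)^ne^{-\Delta+CQ\sqrt\Delta}\lesssim e^{-\Delta/2}$. For the averages, use $\int_0^\pi\varrho\gtrsim(1+a)^{-1/2}\varrho(0)$. ∎

### D. A Uniform Moment Bound

**Proposition IV.8:** For each $n$, we have $\mathbb E\Xi^n\lesssim1$ for small $\eta$ and all $k>1$.

*Proof:* Let $a_0$ be a large constant, chosen in Step 1. Let $\chi_0(r)$ be a smooth cutoff equal to $1$ for $r\le1/2$ and to $0$ for $r\ge3/4$. Along the way we show that
$$\mathbb P(r\le1/2)\lesssim\eta^N\quad\text{for every }N. \tag{19}$$

*Step 1: the energy, for $a\ge a_0$.* Put $q(r)=ky(1+k^4y^2+k^4y^4)^{-1/4}$. Then
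$$|q|\asymp\min\{k|y|,|y|^{1/2},1\},\qquad 0\le q'\le k.$$
By (5),
$$qF\gtrsim q^2,\qquad U\asymp(1+r)yq,\qquad |F|\lesssim|q|\ \text{ for }r\ge1/4 .$$

Let $j(\theta)=c\chi(S)$, where $\chi$ is smooth and nondecreasing, with $\chi=0$ on $[-1,-1/2]$ and $\chi=1$ on $[0,1]$. Then
$$\mathcal L(-rqj)=q(\chi-Sc^2\chi')+rq'c^2\chi-krq(c-f)j'-Drqj''.$$
Recall that $D\le k$ here. For $S\ge0$, the right side equals
$$-krqF+krqf(1-S)+rq'c^2+krqcS+Drqc,$$
and $1-S\le c^2$. For $S\le-1/2$ it vanishes. For $-1/2<S<0$ we have $c^2\ge3/4$. Every term is then $O(kr)$, except possibly the first when $r<1$, and that term is nonpositive. Altogether,
$$\mathcal L(-rqj)\le kr\big(Cc^2-\delta q^2\mathbb I_{\{S\ge0\}}\big).$$

Fix a small $\epsilon>0$ and set $X=a(H-\epsilon rqj)$. Since $|rqj|\le r(1-S)+rq^2/2\lesssim H$,
$$X\asymp ar(1-S)+U/\eta .$$
Reflection does not increase $X$, because $q(r_s)<0$. Put $\Theta=1+a(c^2+q^2\mathbb I_{\{S\ge0\}})$. By (16),
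$$\mathcal LX\le-\delta kr\Theta+Ckr\,\mathbb I_K,\qquad D(\partial_\theta X)^2\lesssim kr^2\Theta, \tag{20}$$
where $K=\{S\ge0,\ \Theta\le C\}$.

On $K$ we have $q^2\lesssim1/a$. For large $a_0$ this gives $|y|\le1/2$ and $|y|\lesssim|q|/k+q^2$. Hence on $K$,
$$X\le X_0:=C_1(1+k/\sqrt a)=C_1(1+\kappa^{3/2})$$
for a constant $C_1\ge1$. The quantity $\eta X_0=C_1(\eta+a^{-3/2})$ is as small as we wish when $a_0$ is large and $\eta$ is small.

Let $Y=(X-X_0)_+$, so that $r\lesssim1+\sqrt Y$. By (20), $\mathbb E[r\Theta]\lesssim1$, and for $n\ge2$,
$$\mathcal LY^{n+1}\le(n+1)kr\Theta\,Y^{n-1}(-\delta Y+Cr)\le kr\Theta(C-\delta Y^n).$$
Thus $\mathbb E[rY^n]\lesssim1$. On $r\le3/4$ we have $Y\gtrsim1/\eta$, so $\mathbb E[r;\,r\le3/4]\lesssim\eta^n$.

Now $\mathcal L(rc)=-1+O(kr)$. The inequality $\mathbb E\mathcal L(\chi_0rc)\ge0$ therefore gives
$$\mathbb P(r\le1/2)\lesssim k\,\mathbb E[r;\,r\le3/4].$$
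Since $k\le1/\eta$, this proves (19). As $X\lesssim1/\eta$ on $r\le1/2$, all moments of $Y$ are bounded.

On $r\ge1/4$, both $\zeta$ and $|v|/\ell$ are $\lesssim1+X$. If $\kappa\le1$, then $a\ge a_0$ and $X_0\lesssim1$, so the proposition follows. From now on assume $\kappa\ge1$. For $a\ge a_0$, the inequality $q^2\le|y|$ gives
$$(aq^2)^{3/2}\lesssim a^{3/2}\eta X\lesssim1+Y/X_0. \tag{21}$$

*Step 2: the bearing.* The moments of $\zeta$ are trivially bounded when $a\le a_0$, so let $a\ge a_0$. Since $k\ge\sqrt a$, (21) provides a constant $Q$ such that
$$\sqrt a\,\big|S/(kr)-f\big|\le Q+CY\,\mathbb I_{\{Y>X_0\}}\qquad(r\ge1/4).$$
Take $\varrho$ from Lemma IV.7, let $\bar\zeta_n$ be the $\varrho$-average of $\zeta^n$, and define $\phi$ by
$$\phi(0)=0,\qquad \phi'(\vartheta)=\frac a{\varrho(\vartheta)}\int_\vartheta^\pi(\zeta^n-\bar\zeta_n)\varrho .$$
Because $\zeta$ is increasing, $0\le\phi'\lesssim\sqrt a\,\zeta^n$. Also $\phi'(0)=\phi'(\pi)=0$, so $\phi$ is a $C^2$ function of $\theta$, and it is unchanged by reflection. It solves
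$$a^{-1}\phi''+(-\sin\vartheta+Q/\sqrt a)\phi'=\bar\zeta_n-\zeta^n.$$
On $r\ge1/4$ we have $\zeta\lesssim Y$ whenever $Y>X_0$, and therefore
$$k^{-1}\mathcal L\phi\le C-\zeta^n+CY^{n+1}.$$

Multiply $\phi$ by a radial cutoff rising from $0$ at $r=1/4$ to $1$ at $r=1/2$, and take expectations. The additional terms are polynomial in $1/\eta$ and supported on $r\le1/2$, so (19) controls them. Thus $\mathbb E\zeta^n\lesssim1$. Since $|f|>1/2$ forces $|q|\gtrsim1$, (21) shows that $\zeta_*$ has bounded moments as well.

*Step 3: proof of (19) for $a\le a_0$.* Here $r_s>0.9$, so only the full control needs an argument. Take $G=(r_s-r)_+^n$ with $n\ge3$. Then $|W_G-G|\lesssim\eta$. For a large constant $Q$, (14) and Young's inequality give
$$a^{-2}\mathcal LW_G\le-\delta(r_s-r)_+^{n-1/2}+C\eta^{(2n-1)/3}\qquad(r\ge Q\eta).$$

Choose a smooth, concave, nondecreasing $\Psi$ with slope one below $G(5Q\eta/2)$ and slope zero above $G(3Q\eta/2)$. For large $Q$, the function $\Psi(W_G)$ is constant on $r\le Q\eta$, and $\Psi'(W_G)=1$ on $r\ge\rho:=3Q\eta$. Since $\mathcal L\Psi(W_G)\le\Psi'(W_G)\mathcal LW_G$, we obtain
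$$\mathbb P(\rho\le r\le3/4)\lesssim\eta^{(2n-1)/3}.$$
It remains to show that $\mathbb P(r<\rho)\lesssim\eta^{-1}\mathbb P(\rho\le r\le3/4)$.

If $a\le a_1$, for a small constant $a_1$, use (12) with $G'=-r\chi_0$. On $r\le1/2$, Lemma IV.4 gives
$$\mathcal LW_G\le-\delta a^2r+Ca^2\eta r-a^2\eta(1-Ca)\le-a^2\eta/2 .$$
On $[1/2,3/4]$ we have $|\mathcal LW_G|\lesssim a^2$, and beyond that interval $\mathcal LW_G=0$. The claim follows by taking expectations.

If $a_1\le a\le a_0$, consider a time interval of length $3\rho$. Both $D\rho$ and $\rho k^2/D$ are bounded. By Girsanov's theorem, the heading stays within $1/2$ of its initial value with probability at least $\delta$. On this event, a UAV starting in $r<\rho$ ends in $\rho<r<4\rho$. Stationarity gives the claim.

*Step 4: the range.* Apply (14) with $G'=rz^{2n-1}$ and $n\ge2$. This $G'$ vanishes on the aiming circle. We have $\eta+1/k\le2\eta^{1/3}$, and $r|f|\gtrsim|z|^{1/2}$ on $r\ge1/2$. With $\hat z=z/\eta^{2/3}$, (14) and (19) yield
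$$\mathbb E|\hat z|^{2n-1/2}\lesssim1+\mathbb E\big[\zeta_*^3\big(|\hat z|^{2n-2}+|\hat z|^{2n-1}\big)\big].$$
Young's inequality and Step 2 bound the left side. Finally, $|y|\le|z|+\ell$ and $|v|\le|y|+y^2$, so $v/\ell$ has bounded moments. ∎

### E. Proofs of the Main Results

*Proof of Theorem IV.1:* We first decouple the bearing from the range. For $|\Phi|\le\Xi^m$, put
$$\varphi=e^{-aS}\int_{-\pi/2}^\theta(\Phi-\langle\Phi\rangle)e^{a\sin t}\,dt .$$
This function is periodic and satisfies $\partial_\theta\varphi+ac\varphi=\Phi-\langle\Phi\rangle$. Integrating along the shorter arc and using Lemma IV.7 gives $|\varphi|\lesssim(1+a)^{-1/2}\Xi^m$.

Since $(1+a)c^2\le2\zeta$ and $|y|\le2|v|$, (18) and Proposition IV.8 give $\|s\|\lesssim a\ell(1+a)^{-1/2}$. By (17),
$$\big|\mathbb E\Phi-\mathbb E\langle\Phi\rangle\big|\lesssim\alpha\ell. \tag{22}$$

It remains to identify the law of $v$. By approximation we may assume that $\Phi$ is continuous. Let $p$ be the density of $\nu$, or of $\nu_o$ for the exterior process, and let $\bar\Phi=\int\langle\Phi\rangle p$. Define
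$$\gamma(v)=\frac1{\eta p(v)}\int^v(\langle\Phi\rangle-\bar\Phi)\,p,$$
with lower limit $-\infty$ or $v_s$, respectively. Then
$$\eta\gamma'-w\gamma=\langle\Phi\rangle-\bar\Phi. \tag{23}$$
For $v>0$, the integral equals minus the integral over $(v,\infty)$. Hence (6) gives
$$\eta|\gamma|/\ell+|w\gamma|+\eta|\gamma'|\lesssim(1+|v|/\ell)^{m+1}. \tag{24}$$

Set $g=r\gamma(v)$ and $W=\int^rg+gh_0/k$, where $h_0$ is the corrector for $f=0$. In the exterior case $g(r_s)=0$, so there is no boundary term. By (11),
$$\frac{\mathcal LW}{\Lambda_0}=\eta g'A-gFB-\eta\gamma\,a(1-S)B,\qquad A=-\frac{ah_0c}{\Lambda_0},\quad B=\frac{h_0'}{\Lambda_0}.$$
Here $\omega_0=e^{-aS}/I_0(a)$ and $\Lambda_0=1-I_0(a)^{-2}$. Thus $\langle B\rangle=1$, and integration by parts gives $\langle A\rangle=1$. By (13),
$$|A|+\alpha|B|+|a(1-S)B|\lesssim\zeta^3 .$$

Take expectations and apply (22) to the first two terms. The factor $\alpha$ in (22) cancels the factor $1/\alpha$ in the bound on $B$. The third term is $O(\ell)$ by (24). We obtain
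$$\mathbb E[\eta g'-gF]=O(\ell).$$
Now $g'=\gamma+(1+2v)\gamma'$, and $|rF-w|\le|y||w|$ by (5). So (24) and Proposition IV.8 give $\mathbb E[\eta\gamma'-w\gamma]=O(\ell)$. Together with (22) and (23), this proves the theorem. ∎

*Proof of Corollary IV.2:* Since $|y^2-v^2|\lesssim|v|^3$, the first formula follows from Theorem IV.1 with $\Phi=v^2/\ell^2$. The other two follow from (22), because $\langle S\rangle=a\langle c^2\rangle=I_1(a)/I_0(a)\asymp\alpha$.

As $\kappa\to0$, we have $\ell w(\ell u)/\eta\to u$ for each $u$. Dominated convergence, using (6), gives $\kappa M(\kappa)\to1$.

The function $u\mapsto\exp(-\frac{2\sqrt2}3u^{3/4})$ is completely monotone. By Bernstein's theorem, the first density in (7) with $\kappa=\infty$ is a mixture of normal laws $N(0,\tau)$. The mixing variable $\tau$ is nonconstant and has mean $M_\infty$.

Multiplying by $e^{t/\kappa}$ turns the components into $N(\tau/\kappa,\tau)$ and reweights them by $e^{\tau/(2\kappa^2)}$. This weight is strictly increasing, so it raises the mean of $\tau$. The variance of the mixture is at least that mean, and therefore $M(\kappa)>M_\infty$. The remaining claims follow from the continuity of $M$ and its two limits. ∎

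*Proof of Theorem IV.3:* We compute the distribution of entries and then restore the chords. All expectations refer to the exterior process. Let $p_s$ be the density of $\nu_o$ at $v_s$, so that $\int w\,d\nu_o=\eta p_s$.

First, $D\|s\|\lesssim(1+a)^{-1}$. For $k\ge2$, this follows from the last bound of Lemma IV.6. For $k\le2$, (18) gives $D\|s\|\lesssim\ell/\sqrt a\asymp1/a$.

For odd $n$,
$$\mathcal L(rc^n)=kw\,nc^{n-1}S-c^{n+1}+nc^{n-1}S(1-S)+Dr\big[(c^n)''+ac(c^n)'\big].$$
The second and third terms have mean $O((1+a)^{-(n+1)/2})$ by Proposition IV.8. So does the last, by (17) and the bound on $D\|s\|$.

For the first term, use (22), the identity $\langle nc^{n-1}S\rangle=a\langle c^{n+1}\rangle$, and the estimate $\mathbb Ew=\eta(p_s+O(1))$ from Theorem IV.1. Since $k\eta\alpha=(1+a)^{-1}$, (8) becomes
$$2r_s\int c^n\,d\mathcal F=p_s\langle c^{n+1}\rangle+O\big((1+a)^{-(n+1)/2}\big). \tag{25}$$

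At distance $u$ from the midpoint of a chord, $|v|=|v_s|+(r_s^2c^2-u^2)/2$. Let $N_n$ be the integral of $|v|^n$ over chords, per unit of exterior time. Integrating in $u$ and using (25) gives
$$N_n=\sum_{i=0}^n\binom ni|v_s|^{n-i}\frac{i!\,r_s^{2i}}{(2i+1)!!}\Big[p_s\langle c^{2i+2}\rangle+O\big((1+a)^{-i-1}\big)\Big]. \tag{26}$$
By the ergodic theorem,
$$\mathrm{err}_o=\frac{\mathbb Ey^2+N_y}{1+N_0},$$
where $N_y$ is the corresponding integral of $y^2$. It satisfies $N_2\le N_y\le4N_2$ and $N_y=N_2+O(N_3)$. Also $\mathbb Ey^2=(1+O(\ell))\int v^2d\nu_o\asymp\ell^2$ and $\langle c^{2i}\rangle\asymp(1+a)^{-i}$.

If $\kappa\le1$, then $1/a\le\ell$ and $v_s^2/a\le\ell^2$. By (6), $p_s\lesssim\ell^{-1}\min\{1,\ell^2/v_s^2\}$. Thus $N_0\lesssim1$ and $N_2\lesssim\ell^2$, which gives $\mathrm{err}_o\asymp\eta/k$.

If $\kappa\ge1$, then $|v_s|\le\ell\lesssim(1+a)^{-1}$ and $p_s\asymp1/\ell$. Thus $N_n\asymp\ell^{-1}(1+a)^{-n-1}$, which gives $\mathrm{err}_o\asymp(1+a)^{-2}$. These two cases prove (9).

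For $\kappa$ in a compact subset of $(0,\infty)$, the quantities $\ell$, $|v_s|$, $1/a$ and $1/p_s$ are all $\asymp\eta^{2/3}$. Laplace's method gives $\langle c^{2i+2}\rangle=(2i+1)!!\,a^{-i-1}(1+O(1/a))$. Hence (26) becomes
$$N_n=(1+O(\ell))\int_{-\infty}^{v_s}|v|^n\,p_se^{a(v-v_s)}\,dv .$$
The chords therefore extend the density of $\nu_o$ by an exponential tail. In the variable $t$, the extended density is the second one in (7). This proves (10).

By (9), near-optimal gains have $\kappa$ in a fixed compact subset of $(0,\infty)$. By (9) and (10), $M_o(\kappa)\asymp\kappa^{-1}+\kappa^2$, so $M_o$ attains its minimum. The limit $R$ now follows from (10) and Corollary IV.2.

Finally, the second density in (7) has logarithmic derivative $\sqrt{2t_\kappa}-\sqrt{2t_+}$, whose modulus is at most $\sqrt{2|t-t_\kappa|}$. On each side of $t_\kappa$, its ratio to $\exp(-\frac{2\sqrt2}3|t-t_\kappa|^{3/2})$ is therefore a nonconstant, nondecreasing function of $|t-t_\kappa|$. Both conditional second moments exceed $M_\infty$, and so $R>1$. ∎

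**Remark IV.9 (Recurrence Time):** We have not used the recurrence result of [1]. Its Lyapunov function contains $\theta$ itself, which is not periodic, and $h_f$ is a periodic replacement for that term. The distinction matters. For large $k$, (12) with $G=r$ gives $|\mathcal LW_G|\lesssim a^2$ and $|W_G-r|\lesssim a^2\eta$ on $r\ge2$. By optional stopping, the mean time to go from $r=3$ to $r=2$ is $\gtrsim k^2\eta^2$. The bound in [1] is linear in $k$ when its parameter $\varepsilon$ is fixed, so it cannot hold for all large gains.

## V. Gain Selection

We return to the original units. As $\eta\to0$, the noise floor of the full control is
$$\inf_k\mathrm{err}(k)\sim\frac1{\Gamma(2/3)}\Big(\frac{9r_a\sigma^4}{32V^2}\Big)^{2/3}.$$
Two gain scales govern the behavior:
$$k_1=\Big(\frac{2V}{r_a^2\sigma^2}\Big)^{1/3},\qquad k_2=\frac{2V}{\sigma^2}.$$

| Gain | Error, full control | Error, outer control | Mean tangential speed, full control |
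|---|---|---|---|
| $k\ll k_1$ | $\sim\sigma^2/(2Vk)$ | $\asymp\sigma^2/(Vk)$ | $\sim V$ |
| $k_1\ll k\ll k_2$ | floor | $\asymp r_a^2(k/k_2)^2$ | $\sim V$ |
| $k\gg k_2$ | floor | $\asymp r_a^2$ | $\sim V^2/(k\sigma^2)$ |

With the full control, gains in the middle row give both the best accuracy and full circling speed. Larger gains keep the accuracy, but the UAV nearly stops advancing along the orbit. The radial error does not rise again. This is consistent with [1], where the spin-out seen in simulation is attributed to overcorrection by a controller updated at discrete times.

Numerical evaluation of the one-dimensional integrals in (7) gives $M_\infty\approx0.799$ and $\min M_o\approx1.67$, the latter near $\kappa=0.76$. Thus $R\approx2.1$, and the outer control does best near $k=0.76\,k_1$. These decimal values play no part in the proofs.

## VI. Conclusion and Future Work

This paper has found the small-noise steady state of the tangent-aiming controller, uniformly over all admissible gains. The best mean-square radial error is of order $\sigma^{8/3}$, with or without the inner control. The inner control lowers it by the universal factor $R$ and removes the need to tune the gain to the noise level.

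We have not computed how small $\eta$ must be, and explicit constants would be useful in practice. Future work could also treat sampled control and turn-rate limits, both of which should change the high-gain regime. Since the exponent $8/3$ comes from the square root in (2), it is natural to ask how far a different profile $f$ can lower the floor under such constraints.
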